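\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,mathrsfs,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\ind{\perp\!\!\!\!\perp}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sech}{\mathrm{sech}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cE}{\mathcal{E}}

\title{\bf A sharp threshold for the loss of Ising edges\\ in the additive graphical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many edges of a symmetric (zero-field) Ising model survive in the graph defined by additive conditional independence, which for binary variables is the support of the inverse covariance matrix. If the eigenvalues of the interaction matrix lie in $[-a,1]$, the edges that survive with the correct sign carry at least a fraction $1/\{(3+a)(10+12a)\}$ of the total squared interaction, whatever the graph and the dimension. The endpoint $1$ is sharp: for every $\epsilon>0$ we construct a model with eigenvalues in $[-\epsilon,1+\epsilon]$ that loses all of its edges. We also construct a model, with largest eigenvalue at most $1+\epsilon$, whose additive graph is exactly the complement of its conditional independence graph. These models have large degrees. A six-node example shows that an edge can already be lost between two nodes of degree three, which disproves a local equivalence stated by Tao, Li and Xue.
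\end{abstract}

\section{Introduction}\label{s1}

An undirected graph summarizes the dependence in a random vector by recording which pairs of variables remain related once the other variables are accounted for. The graph depends on how this accounting is done. Let $X=(X^1,\cdots,X^p)^\top\in\{-1,1\}^p$ follow the symmetric Ising model
\begin{equation}\label{ising}
f_{\bb}(x)\propto\exp\Big(\sum_{i<j}\beta_{ij}x^ix^j\Big),
\end{equation}
where the interaction matrix $\bb=(\beta_{ij})$ is symmetric with zero diagonal. Conditional independence (CI) leads to the edge set $\cE=\{(i,j):\beta_{ij}\ne0\}$. Additive conditional independence (ACI), due to \cite{li2014}, replaces conditioning by projection onto additive functions. \cite{tao2021} developed the resulting graphical model for discrete data, called the discrete additive semi-graphoid model (DASG), together with a high-dimensional estimator. For binary variables its edge set is
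\begin{equation}\label{ea}
\cE_A=\{(i,j):i\ne j,\ \Theta_{ij}\neq0\},\qquad \Theta=\{\mathrm{var}(X)\}^{-1}.
\end{equation}

Several results relate $\cE_A$ to $\cE$ on special graphs. \cite{loh2013} proved that $\cE_A\subseteq\cE$ on trees and other graphs with singleton separators, and treated general graphs by adding interaction terms to $X$. \cite{wermuth2017} connected CI to zero partial correlations in symmetric Ising models on hollow trees, which are assembled from cycles and single edges. \cite{tao2021} showed that CI implies ACI for a pair separated by at most two nodes, and stated that the two relations are equivalent for $(i,j)$ when $i$ has at most two neighbors other than $j$. The counterexamples of \cite{loh2013} and \cite{tao2021} are models in which $\cE_A$ has extra edges.

The opposite error is less well understood. An extra edge can be removed by a later test, whereas an interaction missing from $\cE_A$ is not offered for testing at all. \cite{loh2013} obtained nonvanishing statements for almost all parameter values, but such statements say nothing about a given $\bb$ or about the signs of the entries. In statistical physics, the use of $-\Theta_{ij}$ as a proxy for $\beta_{ij}$ is known as naive mean-field inversion (\cite{kappen1998}). It is supported by small-correlation expansions (\cite{sessak2009}) and becomes inaccurate when the distribution splits into several states (\cite{nguyen2012} and \cite{decelle2016}). In this paper, we ask how much of $\cE$ must appear in $\cE_A$ when the graph is arbitrary.

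The answer is governed by the largest eigenvalue $\lambda_{\max}(\bb)$. When the eigenvalues of $\bb$ lie in $[-a,1]$, a positive fraction of $\sum\beta_{ij}^2$, depending only on $a$, sits on edges that appear in $\cE_A$ with the correct sign. As soon as $\lambda_{\max}(\bb)$ is allowed to exceed $1$, all edges can disappear at once, however small $a>0$ is. We also find a model with $\lambda_{\max}(\bb)$ arbitrarily close to $1$ in which
\begin{equation}\label{compl}
\Theta_{ij}=0\ \Leftrightarrow\ \beta_{ij}\neq0\qquad\text{for all } i\ne j.
\end{equation}
This is the exact reverse of the Gaussian correspondence between a graph and its precision matrix. To our knowledge, neither the threshold nor a model satisfying \eqref{compl} has been given before. Finally, we show that the local equivalence of \cite{tao2021} mentioned above fails for adjacent nodes of degree three, and we give the degree condition under which it holds.

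Section \ref{s2} fixes the notation and defines the retention rate. Section \ref{s3} states the threshold and the complement theorem. Section \ref{s4} describes the construction behind them, and Section \ref{s5} treats degree conditions. The supplementary material at the end contains the proofs.

\section{Additive graph of an Ising model}\label{s2}

We recall why ACI reduces to \eqref{ea} in Subsection 2.1, and introduce our measure of agreement between the two graphs in Subsection 2.2.

\subsection{Additive precision matrix}

Under \eqref{ising}, $EX=0$, and $\Sigma=E(XX^\top)$ is positive definite with unit diagonal. Every centered function of a binary $X^k$ is a multiple of $X^k$. The centered additive functions of $X^{-\{i,j\}}=\{X^k\}_{k\ne i,j}$ are therefore its linear functions. The relation $X^i\ind_AX^j\mid X^{-\{i,j\}}$ says that the residuals of $X^i$ and $X^j$, after projection onto this space, are orthogonal. The correlation of these residuals is $-\Theta_{ij}/(\Theta_{ii}\Theta_{jj})^{1/2}$, where $\Theta=\Sigma^{-1}$. Thus
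\[
X^i\ind_AX^j\mid X^{-\{i,j\}}\Leftrightarrow\Theta_{ij}=0,\qquad
X^i\ind X^j\mid X^{-\{i,j\}}\Leftrightarrow\beta_{ij}=0 .
\]
In the terminology of \cite{tao2021}, $\Theta$ is an orthonormal representation of the discrete additive precision operator.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Powers and the function $\tanh$ act on vectors entrywise.

\subsection{Retention rate}

\begin{definition}
Suppose $\bb\ne0$. An edge $(i,j)\in\cE$ is correctly signed if $\beta_{ij}\Theta_{ij}<0$, lost if $\Theta_{ij}=0$, and reversed if $\beta_{ij}\Theta_{ij}>0$. The set of correctly signed edges is denoted by $\cE_+$. The retention rate and the signed retention rate are
\[
\mathrm{R}(\bb)=\frac{\sum_{(i,j)\in\cE_A}\beta_{ij}^2}{\|\bb\|_{\mathrm F}^2},\qquad
\mathrm{R}_+(\bb)=\frac{\sum_{(i,j)\in\cE_+}\beta_{ij}^2}{\|\bb\|_{\mathrm F}^2},
\]
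where the sums run over ordered pairs.
\end{definition}

An edge is correctly signed when its partial correlation and its interaction have the same sign. Clearly $0\leqslant\mathrm R_+\leqslant\mathrm R\leqslant1$. If all nonzero interactions have the same magnitude, then $\mathrm R=|\cE\cap\cE_A|/|\cE|$. This is the true positive rate, with respect to the Ising graph, of any procedure that recovers the DASG exactly.

\section{Relation between ACI and CI under spectral conditions}\label{s3}

We begin with the positive result.

\begin{theorem}\label{below}
Let $X$ follow the model \eqref{ising} with $\bb\neq0$, and let all eigenvalues of $\bb$ lie in $[-a,1]$ for some $a>0$. Then
\[
\mathrm R(\bb)\geqslant\mathrm R_+(\bb)\geqslant\frac{1}{(3+a)(10+12a)}.
\]
\end{theorem}

The bound involves neither $p$ nor the degrees, and the interactions may have both signs. For instance, $\mathrm R_+\geqslant1/88$ whenever the operator norm of $\bb$ is at most one. We have not optimized this constant. The endpoint $1$ has a Gaussian meaning, since $\lambda_{\max}(\bb)<1$ is the condition for $I-\bb$ to be a precision matrix. The bound does not deteriorate as $\lambda_{\max}(\bb)$ approaches this endpoint, but the next theorem shows that nothing remains of it beyond the endpoint.

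\begin{theorem}\label{above}
For every $\epsilon>0$, each of the following occurs in some model \eqref{ising} with $\bb\ne0$ whose graph is connected, whose nonzero interactions have a common magnitude, and whose interaction matrix has all eigenvalues in $[-\epsilon,1+\epsilon]$:
\begin{enumerate}[label=(\arabic*)]
\item every edge is lost, that is, $\cE\cap\cE_A=\varnothing$;
\item every edge is reversed.
\end{enumerate}
\end{theorem}

Together, the two theorems determine which spectral intervals carry a guarantee.

\begin{corollary}\label{threshold}
Let $a,\lambda>0$. The infimum of $\mathrm R(\bb)$ over all $p$ and all models \eqref{ising} with $\bb\neq0$ and eigenvalues in $[-a,\lambda]$ is positive if and only if $\lambda\leqslant1$. The same holds for $\mathrm R_+(\bb)$.
\end{corollary}

The exact zeros in Theorem \ref{above}(1) require tuning. Indeed, on a fixed graph, $\Theta_{ij}=-\beta_{ij}+O(\|\bb\|_{\mathrm F}^2)$ is analytic in $\bb$, so edges are lost only on a set of measure zero. In our construction, tuning a single scalar removes all the edges. Conclusion (2) requires no exact tuning, as it persists under small changes of the nonzero interactions.

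The disagreement can be extended from the edges to all pairs of nodes.

\begin{theorem}\label{complement}
For every $\epsilon>0$, there is a model \eqref{ising} with $\bb\neq0$, with all nonzero interactions equal, and with $\lambda_{\max}(\bb)\leqslant1+\epsilon$, such that for all $i\ne j$,
\[
X^i\ind_AX^j\mid X^{-\{i,j\}}\ \text{ holds if and only if }\ X^i\ind X^j\mid X^{-\{i,j\}}\ \text{ fails.}
\]
\end{theorem}

For this distribution, a procedure that recovers the DASG reports every pair that does not interact and no pair that does. By Theorem \ref{below}, the bound $1+\epsilon$ cannot be replaced by $1$.

The models in Theorems \ref{above} and \ref{complement} have large degrees, and we do not determine the smallest examples. However, by taking independent copies of one of them, we obtain models with $p\to\infty$ and $\cE\cap\cE_A=\varnothing$ in which the degrees of both graphs, the condition number of $\Sigma$, and the size of the interactions stay fixed.

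\section{Construction of the extremal models}\label{s4}

Subsection 4.1 reduces Theorems \ref{above} and \ref{complement} to finding a finite matrix with three properties. Subsection 4.2 gives two such matrices.

\subsection{Block models near the threshold}

Let $J\in\mathbb R^{q\times q}$ be symmetric, with zero diagonal and largest eigenvalue $1$. Replace each index $u$ by a block of $N$ nodes $(u,1),\cdots,(u,N)$, and set
\begin{equation}\label{block}
\beta_{(u,r),(v,r')}=\frac{b}{N}J_{uv},\qquad b=1+sN^{-1/3},\qquad s\geqslant0 .
\end{equation}
The nonzero eigenvalues of $\bb$ are those of $bJ$. This is a block spin, or multispecies Curie--Weiss, model. Limit theorems for such models go back to \cite{ellis1978} for one block, and were obtained by \cite{fedele2011} and \cite{knopfel2020} for several blocks. We need the inverse covariance matrix in the particular window \eqref{block}, and derive it directly.

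Let $\sU=\ker(I-J)$. Let $\sW\neq\{0\}$ be a subspace on which $J$ acts as multiplication by $-\mu<0$, and let $P$ be the orthogonal projection onto $\sW$. Let $\sH$ be a group of signed permutation matrices that commute with $J$. A symmetric matrix is called invariant if it commutes with every member of $\sH$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every invariant matrix $B$, the product $J_{uv}B_{uv}$ has the same value for all $(u,v)$ with $J_{uv}\ne0$, and $BP$ is a scalar multiple of $P$.
\item If $\phi$ minimizes $\sum_u\phi_u^4$ among the unit vectors of $\sU$, then $\phi^3\in\sU\oplus\sW$ and $P\phi^3\ne0$.
\item The number $\gamma^*:=\tr(J^2)/(\mu\dim\sW)$ satisfies $\gamma^*<1+\mu$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{window}
Under Assumption \ref{ass}, there is $\bar s>0$ such that the model \eqref{block} has the following properties for all sufficiently large $N$.
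\begin{enumerate}[label=(\arabic*)]
\item At $s=\bar s$, every edge is reversed.
\item At some $s=s_N\in(0,\bar s)$, every edge is lost. Along these values, uniformly over distinct nodes $(u,r)$ and $(v,r')$,
\[
N\,\Theta_{(u,r),(v,r')}\to-J_{uv}-\gamma^*P_{uv}\qquad\text{as }N\to\infty.
\]
\end{enumerate}
\end{theorem}

The idea comes from the classical Landau expansion of the free energy. Just above the threshold, the vector of block means has length of order $N^{-1/6}$ and points along one of the minimizers $\phi$ in (b). The cubic term of $\tanh$ then produces a component along $P\phi^3$ of order $N^{-1/2}$, which is as large as the ordinary fluctuations. This raises the variance on $\sW$, where the interactions would otherwise lower it. Condition (c) makes the effect strong enough to cancel the interactions on average over the edges, and condition (a) makes all edges cancel together.

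\subsection{Two pattern matrices}

\begin{example}[Signed subsets]\label{ex1}
Let $k\geqslant5$ and $n\geqslant3k$. Let $\mathcal X$ be the set of vectors in $\{-1,0,1\}^n$ with exactly $k$ nonzero entries. Write $x\sim x'$ if the supports of $x$ and $x'$ share exactly three points and $x^\top x'=1$. Each $x$ has $d=3\binom k3\binom{n-k}{k-3}2^{k-3}$ neighbors. Choosing one representative from each pair $\{x,-x\}$ identifies the odd functions on $\mathcal X$ with $\mathbb R^q$, where $q=2^{k-1}\binom nk$. On this space define
\[
(Jf)(x)=\frac kd\sum_{x'\sim x}f(x').
\]
The matrix $J$ is symmetric with zero diagonal, and each row has $d$ nonzero entries, all equal to $\pm k/d$. Write $x_A=\prod_{\ell\in A}x_\ell$. Let $\sW$ be spanned by the functions $x_A$ with $|A|=3$, let $\mu=k/\binom k3$, and let $\sH$ be induced by the permutations and sign changes of the $n$ coordinates.
\end{example}

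\begin{lemma}\label{lem1}
In Example \ref{ex1}, the largest eigenvalue of $J$ is $1$ and the smallest is at least $-\max(\mu,2k^2/n)$. For each $k\geqslant5$, Assumption \ref{ass} holds for all sufficiently large $n$.
\end{lemma}

Since $\mu\to0$ as $k\to\infty$, this example yields Theorem \ref{above}. For Theorem \ref{complement} we need a projection $P$ with no zero entry.

\begin{example}[Six-element subsets]\label{ex2}
Index the rows and columns by the $q=\binom{28}{6}$ six-element subsets of $\{1,\cdots,28\}$. Let
\[
J_{uv}=\begin{cases}-1/9576,&|u\cap v|=1,\\0,&\text{otherwise.}\end{cases}
\]
Let $\mathscr P_j$ be the space of functions of $u$ that are polynomials of degree at most $j$ in the indicators of the events $\{\ell\in u\}$. Take $\sW=\mathscr P_3\cap\mathscr P_2^\perp$ and $\mu=1/4$, and let $\sH$ be induced by the permutations of the $28$ points.
\end{example}

\begin{lemma}\label{lem2}
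In Example \ref{ex2}, the largest eigenvalue of $J$ is $1$, Assumption \ref{ass} holds with $\gamma^*=715/798$, and every entry of $P$ is nonzero.
\end{lemma}

By Theorem \ref{window}(2), the entries of $\Theta$ at the non-interacting pairs are then of exact order $1/N$, the same order as the interactions.

\section{Relation between ACI and CI under degree conditions}\label{s5}

Let $\mathcal N_i$ be the set of neighbors of $i$ in $\cE$. Corollary 2 of \cite{tao2021} asserts that, under \eqref{ising}, CI and ACI are equivalent for the pair $(i,j)$ whenever $|\mathcal N_i\setminus\{j\}|\leqslant2$. Here and below the numbering is that of the December 2021 version. For a nonadjacent pair this condition means that $i$ has degree at most two. For an adjacent pair it allows degree three, and in this case the assertion fails.

\begin{theorem}\label{degree}
Let $X$ follow the model \eqref{ising}.
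\begin{enumerate}[label=(\arabic*)]
\item If $|\mathcal N_i|\leqslant2$, then $\mathrm{sign}(\Theta_{ij})=-\mathrm{sign}(\beta_{ij})$ for every $j\ne i$.
\item Let $p=6$, let $\alpha>0$ satisfy $\cosh\alpha=3$, let $\tau>0$, and let
\begin{equation}\label{six}
\bb=\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},\qquad
B=\begin{pmatrix}-\tau&\tau&\tau\\ \alpha&\alpha/2&\alpha/2\\ \alpha&\alpha/2&\alpha/2\end{pmatrix}.
\end{equation}
Then every node has degree three, and $\Theta_{14}$ has the sign of $9r^2-1402r+18241$, where $r=2\cosh(2\tau)-1$. In particular, the edge $(1,4)$ is lost at $r=(701-8\sqrt{5113})/9\in(14,15)$.
\end{enumerate}
\end{theorem}

The cancellation occurs at $\alpha\approx1.76$ and $\tau\approx1.36$. The difficulty is that, when $i$ and $j$ are adjacent, $E(X^i\mid X^{-\{i,j\}})$ depends on the neighbors of $j$ as well as on those of $i$, so it need not be linear. Part (1) confirms the equivalence under the condition $|\mathcal N_i|\leqslant2$, including the global statement of \cite{tao2021} for unions of paths and cycles. Part (2) shows that this degree bound is the best possible.

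The last assertion of Theorem 4 in \cite{tao2021} is that the equivalence holds for $(i,j)$ after augmenting $X$ by all products of an odd number, at least three, of the variables indexed by $\mathcal N_i\setminus\{j\}$. The same example disproves it.

\begin{corollary}\label{augment}
There is a model \eqref{ising} with $p=7$, $\beta_{14}\ne0$ and $\mathcal N_4\setminus\{1\}=\{2,3,7\}$ such that the augmented vector $Y=(X^\top,X^2X^3X^7)^\top$ satisfies $Y^1\ind_AY^4\mid Y^{-\{1,4\}}$, but not $Y^1\ind Y^4\mid Y^{-\{1,4\}}$.
\end{corollary}

These examples concern only the implication from ACI to CI. They do not affect the implications from CI to ACI, or the estimation theory, in \cite{tao2021}.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary material}\end{center}

The proofs rest on the identity $E(X^i\mid X^{-i})=\tanh\{(\bb X)_i\}$, where $X^{-i}=\{X^k\}_{k\ne i}$. Its use to obtain approximate mean-field equations is standard; see, for example, \cite{chatterjee2007}. Auxiliary notation is local to each section.

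\section{Proof of Theorem \ref{below}}

Let $h=\bb X$, $t=\tanh h$ and $\xi=X-t$, and let $D$ be the diagonal matrix with entries $E(1-t_i^2)>0$. The variable $\xi_i$ is orthogonal to every function of $X^{-i}$, and $E(\xi_iX^i\mid X^{-i})=1-t_i^2$. Hence
\[
E(\xi X^\top)=D,\qquad E(\xi\xi^\top)=D-M,\qquad\text{where } M:=E(\xi t^\top).
\]
In particular $M$ is symmetric. The coordinatewise projection of $\xi$ onto the span of $X^1,\cdots,X^p$ is $D\Theta X$, whose covariance matrix is $\Omega:=D\Theta D$. Let $L$ be the covariance matrix of the residual $\xi-D\Theta X$. Then $L$ and $\Omega$ are positive semidefinite, and
\begin{equation}\label{decomp}
\Omega=D-M-L .
\end{equation}
Since $\tr(\bb D)=0$, we may define
\[
\Delta:=-\tr(\bb\Omega)=\tr(\bb M)+\tr(\bb L),\qquad K:=\sum_iEt_i^4 .
\]
Note that $K>0$, because $\bb\neq0$.

\medskip\noindent{\it Step 1: use of the largest eigenvalue.}
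Let $Z=X-D\Theta X$. The two terms of $t=Z-(\xi-D\Theta X)$ are orthogonal, so $E\|t\|^2=E\|Z\|^2+\tr L$. Also $E(ZZ^\top)=\Sigma-2D+\Omega$, which gives $E(Z^\top\bb Z)=\tr(\bb\Sigma)-\Delta$. As $h_i$ is a function of $X^{-i}$, we have $\tr(\bb\Sigma)=E(h^\top X)=E(h^\top t)$. The condition $\lambda_{\max}(\bb)\leqslant1$ now yields
\[
\Delta\geqslant E(h^\top t)-E\|Z\|^2=\sum_iE\{t_i(h_i-t_i)\}+\tr L .
\]
The series $h_i=t_i+t_i^3/3+t_i^5/5+\cdots$ shows that $t_i(h_i-t_i)\geqslant t_i^4/3$. Therefore
\begin{equation}\label{key}
\Delta\geqslant K/3+\tr L>0 .
\end{equation}
Since $\bb+aI$ is positive semidefinite, we also have
\begin{equation}\label{key2}
\tr(\bb M)=\Delta-\tr(\bb L)\leqslant\Delta+a\,\tr L .
\end{equation}

\medskip\noindent{\it Step 2: a lower bound for $\Delta$.}
The matrices $I-\bb$ and $(I-\bb)(aI+\bb)$ are positive semidefinite. The $2\times2$ principal minors of the first and the diagonal of the second give
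\begin{equation}\label{rows}
|\beta_{ij}|\leqslant1,\qquad\sum_j\beta_{ij}^2\leqslant a .
\end{equation}
If $\beta_{ij}=0$, which includes $i=j$, then $t_j$ is a function of $X^{-i}$ and $M_{ij}=0$. For $(i,j)\in\cE$, write $h_j=g+\beta_{ij}X^i$, where $g$ is a function of $X^{-i}$. Let $\sigma$ be the average of $\sech^2$ over the interval with endpoints $g\pm\beta_{ij}$. Then $\sigma$ and $t_j-\beta_{ij}\sigma X^i$ are functions of $X^{-i}$, so
\[
M_{ij}=\omega_{ij}\beta_{ij},\qquad\omega_{ij}:=E\{(1-t_i^2)\sigma\}\in(0,1].
\]
The interval has length at most $2$, and $h_j$ is one of its endpoints. Since $\sech^2(x+v)\geqslant e^{-2|v|}\sech^2(x)$, it follows that
$\sigma\geqslant\frac14(1-e^{-4})(1-t_j^2)\geqslant\frac15(1-t_j^2)$.
Using $x^2\leqslant\frac14+x^4$, we get
\[
\omega_{ij}\geqslant\tfrac15E(1-t_i^2-t_j^2)\geqslant\tfrac15\big(\tfrac12-Et_i^4-Et_j^4\big).
\]
Multiply by $\beta_{ij}^2$, sum over the edges, and apply \eqref{rows}. The result is $\tr(\bb M)\geqslant\|\bb\|_{\mathrm F}^2/10-2aK/5$. By \eqref{key2} and \eqref{key},
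\begin{equation}\label{lower}
\|\bb\|_{\mathrm F}^2\leqslant10\Delta+10a\,\tr L+4aK\leqslant(10+12a)\Delta .
\end{equation}

\medskip\noindent{\it Step 3: an upper bound for $\Delta$.}
From $\tr(L\Omega)\geqslant0$ and \eqref{decomp}, we obtain $\tr\{L(M+L)\}\leqslant\tr(LD)\leqslant\tr L$. From $0<\omega_{ij}\leqslant1$, we obtain $\|M\|_{\mathrm F}^2\leqslant\tr(\bb M)$. Hence, by \eqref{key2} and \eqref{key},
\[
\|M+L\|_{\mathrm F}^2=\|M\|_{\mathrm F}^2+2\tr\{L(M+L)\}-\|L\|_{\mathrm F}^2
\leqslant\Delta+(2+a)\tr L\leqslant(3+a)\Delta .
\]
For $i\neq j$, \eqref{decomp} gives $(M+L)_{ij}=-D_{ii}D_{jj}\Theta_{ij}$. The positive terms in $\Delta=\sum_{i,j}\beta_{ij}(M+L)_{ij}$ are thus exactly those indexed by $\cE_+$. Dropping the other terms and applying the Cauchy--Schwarz inequality, we find
\[
\Delta^2\leqslant(3+a)\Delta\sum_{(i,j)\in\cE_+}\beta_{ij}^2 .
\]
Divide by $\Delta>0$ and combine with \eqref{lower}. \qed

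\section{Proof of Theorem \ref{window}}

Throughout this section $J$ is fixed and $N\to\infty$. Let $m\in[-1,1]^q$ be the vector of block means, $m_u=N^{-1}\sum_rX^{(u,r)}$, and put
\[
y=N^{1/2}m,\qquad z=N^{1/6}m,\qquad S=E(yy^\top),\qquad t=\tanh(bJm).
\]
Let $D$ be the $q\times q$ diagonal matrix with entries $E(1-t_u^2)$. Because $J_{uu}=0$, the variable $t_u$ depends only on the blocks other than $u$. Given those blocks, the variables in block $u$ are independent with mean $t_u$.

It follows that $\mathrm{var}(\sum_rc_rX^{(u,r)})=D_{uu}\|c\|^2$ when $\sum_rc_r=0$. By exchangeability within block $u$, such a contrast is uncorrelated with $y$ and with the other blocks. Let $\Pi$ be the $N\times N$ matrix with all entries $1/N$. Then $\Sigma=S\otimes\Pi+D\otimes(I-\Pi)$, and so $\Theta=S^{-1}\otimes\Pi+D^{-1}\otimes(I-\Pi)$. For distinct nodes this reads
\begin{equation}\label{entries}
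N\,\Theta_{(u,r),(v,r')}=(S^{-1}-D^{-1})_{uv}.
\end{equation}

Let $\kappa>0$ be the minimum in Assumption \ref{ass}(b), and let $\mathcal M$ be the compact set of minimizers. For $s\geqslant0$ define
\[
F_s(x)=\frac s2x^\top Jx-\frac1{12}\sum_ux_u^4,\qquad x\in\mathbb R^q .
\]
On $\sU$ we have $x^\top Jx=\|x\|^2$. Optimizing over the direction and the length shows that the set of maximizers of $F_s$ on $\sU$ is $\mathcal Z_s=(3s/\kappa)^{1/2}\mathcal M$. In particular, $\mathcal Z_0=\{0\}$.

\begin{lemma}\label{conc}
In the model \eqref{block}, let $s=s_N\to s_\infty\in[0,\infty)$. Let $z^*$ be a point of $\mathcal Z_{s_\infty}$ nearest to $z$. Then $E\|z-z^*\|^j\to0$ for every $j\geqslant1$.
\end{lemma}

\begin{proof}
For $|v|\leqslant1$, let
\[
\psi(v)=\tfrac12\{(1+v)\log(1+v)+(1-v)\log(1-v)\}=\sum_{j\geqslant1}\frac{v^{2j}}{2j(2j-1)} .
\]
Then $0\leqslant\psi(v)-v^2/2-v^4/12\leqslant v^6$. The number of vectors in $\{-1,1\}^N$ with a given attainable mean $v$ lies between $(N+1)^{-2}2^Ne^{-N\psi(v)}$ and $2^Ne^{-N\psi(v)}$ (\cite{cover2006}, Theorem 11.1.3). The weight of a configuration in \eqref{ising} is $\exp(Nb\,m^\top Jm/2)$. Therefore, for any two attainable values $x$ and $x'$ of $z$,
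\begin{equation}\label{ratio}
\frac{\Pr(z=x)}{\Pr(z=x')}\leqslant(N+1)^{2q}\exp\big[N^{1/3}\{G_N(x)-G_N(x')\}\big],
\end{equation}
where
\[
G_N(x)=F_{s_N}(x)-\tfrac12N^{1/3}x^\top(I-J)x-e_N(x),\qquad
0\leqslant e_N(x)\leqslant N^{-1/3}\sum_ux_u^6 .
\]

Let $F^*$ be the maximum of $F_{s_\infty}$ on $\sU$. The attainable values of $z$ form a grid of spacing $2N^{-5/6}$ in $[-N^{1/6},N^{1/6}]^q$. Choose a grid point $x_N'$ within $O(N^{-5/6})$ of a fixed point of $\mathcal Z_{s_\infty}\subset\sU$. Then $x_N'^\top(I-J)x_N'=O(N^{-5/3})$, so $G_N(x_N')\to F^*$.

Fix $\delta>0$. We claim that there is $c>0$ such that, for large $N$, $G_N\leqslant F^*-2c$ at all grid points at distance at least $\delta$ from $\mathcal Z_{s_\infty}$. Otherwise, along a subsequence, there are such points $x_N$ with $\liminf G_N(x_N)\geqslant F^*$. Since $G_N\leqslant F_{s_N}$, the quartic term forces $x_N$ to be bounded. The definition of $G_N$ then forces $x_N^\top(I-J)x_N\to0$. Any limit point $x$ thus lies in $\sU$ and satisfies $F_{s_\infty}(x)\geqslant F^*$. So it belongs to $\mathcal Z_{s_\infty}$, which is a contradiction.

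There are $(N+1)^q$ grid points. By \eqref{ratio} with $x'=x_N'$, for large $N$,
\[
\Pr(\|z-z^*\|\geqslant\delta)\leqslant(N+1)^{3q}\exp(-cN^{1/3}).
\]
As $\|z-z^*\|$ is bounded by a constant times $N^{1/6}$ and $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{expand}
Let Assumption \ref{ass} hold, and let $s=s_N\to s_\infty\in[0,\infty)$. Then $D\to I$, and there are bounded scalars $\gamma_N$ such that
\begin{equation}\label{expansion}
S^{-1}=I-J-\gamma_NP+o(1).
\end{equation}
If $s_\infty=0$, then $\gamma_N\to0$. If $s_\infty$ is sufficiently large, then $\liminf\gamma_N>\gamma^*$.
\end{lemma}

\begin{proof}
Lemma \ref{conc} gives $E\|m\|^2\to0$, so $D\to I$. Let $\zeta=N^{1/2}(m-t)$. Given the blocks other than $u$, the variable $\zeta_u$ has mean zero and variance $1-t_u^2$. Hence
\[
E(\zeta y^\top)=D,\qquad E\|\zeta\|^2\leqslant q .
\]
The coordinatewise projection of $\zeta$ onto the span of $y_1,\cdots,y_q$ is $DS^{-1}y$. Thus $\tr(DS^{-1}D)\leqslant q$, and $S^{-1}$ is bounded.

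Write $\zeta=(I-J)y+\rho$, where $\rho=N^{1/2}\{Jm-\tanh(bJm)\}$. Since $\tanh v=v-v^3/3+O(|v|^5)$ uniformly on $\mathbb R$,
\[
\rho=\tfrac13b^3(Jz)^3-s_NJz+O(N^{-1/3}\|z\|^5).
\]
Put $\rho^*=\frac13(z^*)^3-s_\infty z^*$. The vector $z^*$ is bounded and $Jz^*=z^*$, so Lemma \ref{conc} gives $E\|\rho-\rho^*\|^2\to0$. Now $-\rho^*$ is the gradient of $F_{s_\infty}$ at a maximizer on $\sU$, and so $\rho^*\perp\sU$. By Assumption \ref{ass}(b) and the compactness of $\mathcal M$,
\begin{equation}\label{rho}
\rho^*=\tfrac13P(z^*)^3\in\sW,\qquad\|\rho^*\|\geqslant c_0s_\infty^{3/2},
\end{equation}
where $c_0>0$ does not depend on $N$ or $s_\infty$.

Multiplying $\zeta=(I-J)y+\rho$ on the right by $y^\top S^{-1}$ and taking expectations yields
\[
DS^{-1}=I-J+E\{\rho\,(S^{-1}y)^\top\}.
\]
Here $E\|S^{-1}y\|^2=\tr(S^{-1})$ is bounded. By the Cauchy--Schwarz inequality and $D\to I$,
\begin{equation}\label{almost}
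S^{-1}-I+J=E\{\rho^*(S^{-1}y)^\top\}+o(1).
\end{equation}
In view of \eqref{rho}, this implies $(I-P)(S^{-1}-I+J)\to0$.

The law of $y$ is unchanged by $\sH$, so $S^{-1}$ is invariant. By Assumption \ref{ass}(a), $S^{-1}P=PS^{-1}=w_NP$ for some bounded $w_N>0$. Thus $P(S^{-1}-I+J)=(w_N-1-\mu)P$, and \eqref{expansion} holds with $\gamma_N=1+\mu-w_N$.

If $s_\infty=0$, then $\rho^*=0$, and \eqref{almost} shows that $\gamma_N\to0$. In general, $(1+\mu)Py=P\zeta-P\rho$ and $E\|Py\|^2=\dim\sW/w_N$. The triangle inequality in $L^2$ and \eqref{rho} give
\[
(1+\mu)(\dim\sW/w_N)^{1/2}\geqslant c_0s_\infty^{3/2}-q^{1/2}-o(1).
\]
By Assumption \ref{ass}(c), $1+\mu-\gamma^*>0$. Hence $\limsup w_N<1+\mu-\gamma^*$ once $s_\infty$ is large enough.
\end{proof}

We now prove the theorem. Let $g_N(s)=\tr(JS^{-1})$, which is continuous in $s$. For an edge joining $i=(u,r)$ and $j=(v,r')$ we have $u\ne v$, so \eqref{entries} gives $\beta_{ij}\Theta_{ij}=bN^{-2}J_{uv}(S^{-1})_{uv}$. By Assumption \ref{ass}(a), this number is the same for all edges, and therefore has the sign of $g_N(s)$. Along any convergent sequence $s_N$, \eqref{expansion} and $\tr J=0$ give
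\begin{equation}\label{cross}
g_N(s_N)=-\tr(J^2)+\gamma_N\mu\dim\sW+o(1)=(\gamma_N-\gamma^*)\mu\dim\sW+o(1).
\end{equation}
By Lemma \ref{expand}, there is $\bar s$ such that $g_N(0)<0<g_N(\bar s)$ for all large $N$. This proves (1). It also provides $s_N\in(0,\bar s)$ with $g_N(s_N)=0$, and at this value every edge is lost.

Every subsequence of $(s_N)$ has a convergent subsequence, and the two lemmas apply along it with the same proofs. Along it, \eqref{cross} forces $\gamma_N\to\gamma^*$. Consequently $S^{-1}-D^{-1}\to-J-\gamma^*P$ along the whole sequence, and \eqref{entries} completes the proof of (2). \qed

\section{Proofs of Lemmas \ref{lem1} and \ref{lem2}}

\begin{proof}[Proof of Lemma \ref{lem1}]
{\it Spectrum.} For $A\subseteq\{1,\cdots,n\}$ of odd size at most $k$, let $\mathscr F_A$ consist of the functions $x_A\,g(\mathrm{supp}(x)\setminus A)$. Here $g$ is a function on the $(k-|A|)$-subsets of the complement of $A$, and the product is zero when $x_A=0$. Expanding in the signs on each support shows that the odd functions form the orthogonal sum of the spaces $\mathscr F_A$.

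A uniformly random neighbor $x'$ of $x$ is obtained as follows. Keep a random three-element subset $C$ of the support, flip the sign at one random point of $C$, and add $k-3$ random points outside the support with independent uniform signs. Given the support of $x'$, the mean of $x'_A$ is zero unless $A\subseteq C$. If $A\subseteq C$, it is $x_A/3$ for $|A|=1$ and $-x_A$ for $|A|=3$. For $A\subseteq\mathrm{supp}(x)$, the event $A\subseteq C$ has probability $3/k$ and $1/\binom k3$ in these two cases. Hence $J$ preserves $\mathscr F_A$ and acts on $g$ as
\[
K_1\ \text{ if }|A|=1,\qquad-\mu K_3\ \text{ if }|A|=3,\qquad0\ \text{ if }|A|\geqslant5 .
\]
The symmetric Markov matrix $K_1$ moves a $(k-1)$-set to a uniformly chosen one that shares exactly two points with it. The symmetric Markov matrix $K_3$ moves a $(k-3)$-set to a uniformly chosen disjoint one.

Two $(k-1)$-sets that differ by one exchange have a common $K_1$-neighbor, so $K_1$ is irreducible. Since $\mu\leqslant1/2$, the largest eigenvalue of $J$ is $1$, and $\sU=\mathrm{span}\{x_1,\cdots,x_n\}$. Taking $g$ constant shows that $J=-\mu$ on $\sW$, a space of dimension $\binom n3$.

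Let $K_1'$ be the Markov matrix that keeps two random points of a $(k-1)$-set and completes them to a uniformly random $(k-1)$-set. It is a positive multiple of $TT^\top$, where $T$ is the inclusion matrix between $(k-1)$-sets and pairs, so it is positive semidefinite. The matrix $K_1$ is obtained by conditioning on the event that no discarded point is drawn again. This event fails with probability at most $(k-3)^2/(n-3)\leqslant k^2/n$. The symmetric matrix $K_1-K_1'$ thus has absolute row sums at most $2k^2/n$. The eigenvalues of $K_1$ are therefore at least $-2k^2/n$, which proves the bound on the spectrum of $J$.

{\it Condition (a).} Extend the entries of an invariant matrix $B$ to a kernel on $\mathcal X\times\mathcal X$ that is odd in each argument. This kernel is unchanged when the same signed permutation of coordinates is applied to both arguments. These permutations act transitively on the ordered pairs $x\sim x'$, so the kernel is constant on such pairs. The same is true of $J$, and the product of the two kernels is even in each argument. This proves the first requirement.

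For $|A|=3$, the function $Bx_A$ transforms like $x_A$ under sign changes, so it lies in $\mathscr F_A$. It is fixed by the permutations of the points outside $A$, so it is a multiple of $x_A$. By permutation symmetry the multiple does not depend on $A$.

{\it Condition (b).} Let $\pi_1=k/n$ and $\pi_2=k(k-1)/\{n(n-1)\}$. For $\phi=\sum_\ell c_\ell x_\ell$, the averages of $\phi^2$ and $\phi^4$ over $\mathcal X$ are
\[
\pi_1\|c\|^2\qquad\text{and}\qquad3\pi_2\|c\|^4+(\pi_1-3\pi_2)\sum_\ell c_\ell^4 .
\]
As $n\geqslant3k$, we have $\pi_1>3\pi_2$, so the minimizers have all $|c_\ell|$ equal. Rescale so that $c_\ell=\pm1$. Then $\phi^3=(3k-2)\phi+6\sum_{|A|=3}c_Ax_A$, where $c_A=\prod_{\ell\in A}c_\ell$. This proves (b).

{\it Condition (c).} We have $\tr(J^2)=qk^2/d$. Using $\binom nk\binom k3=\binom n3\binom{n-3}{k-3}$, we obtain
\[
\gamma^*=\frac{4\mu}3\binom{n-3}{k-3}\Big/\binom{n-k}{k-3}\longrightarrow\frac{4\mu}3\leqslant\frac23\qquad\text{as }n\to\infty .\qedhere
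\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Let $\mathscr V_0=\mathscr P_0$ and $\mathscr V_j=\mathscr P_j\cap\mathscr P_{j-1}^\perp$. For $e=0,\cdots,6$, let $A_e$ be the $0$--$1$ matrix of the relation $|u\setminus v|=e$. We use the spectral decomposition of the Johnson scheme (\cite{delsarte1973}; \cite{godsil2016}, Chapter 6). It states that $\mathbb R^q=\mathscr V_0\oplus\cdots\oplus\mathscr V_6$, that $\dim\mathscr V_j=\binom{28}j-\binom{28}{j-1}$, and that $A_e$ acts on $\mathscr V_j$ as the scalar
\[
\theta_e(j)=\sum_{i=0}^e(-1)^i\binom ji\binom{6-j}{e-i}\binom{22-j}{e-i}.
\]
The values that we need are
\[
\begin{array}{c|rrrrrrr}
j&0&1&2&3&4&5&6\\\hline
\theta_5(j)&158004&-9576&-5130&2394&-576&84&-6\\
\theta_j(3)&1&54&345&-400&-1425&2394&-969
\end{array}
\]
Since $J=-A_5/9576$, the first row shows that the largest eigenvalue of $J$ is $1$, that $\sU=\mathscr V_1$, and that $J=-1/4$ on $\sW=\mathscr V_3$.

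{\it Condition (a) and the entries of $P$.} The entries of an invariant matrix depend only on $|u\setminus v|$, so it is a linear combination of $A_0,\cdots,A_6$. This gives both parts of (a). The matrix $P$ is invariant, and $\tr(A_eP)=\theta_e(3)\dim\sW\ne0$ for every $e$ by the second row. Hence no entry of $P$ vanishes.

{\it Condition (b).} The members of $\sU$ are the functions $\phi(u)=\sum_{\ell\in u}c_\ell$ with $\sum_\ell c_\ell=0$, and $\|\phi\|$ is a fixed multiple of $\|c\|$. Let $\pi_j$ be the probability that a uniformly random $u$ contains $j$ given points. Then $(\pi_1,\pi_2,\pi_3,\pi_4)=(3/14,\,5/126,\,5/819,\,1/1365)$. Write $C_j=\sum_\ell c_\ell^j$. Grouping the terms of $\phi^4$ by the number of distinct indices and using $C_1=0$, we find that its average is
\[
\pi_1C_4+\pi_2(3C_2^2-7C_4)+6\pi_3(2C_4-C_2^2)+\pi_4(3C_2^2-6C_4).
\]
The coefficient of $C_4$ is $\pi_1-7\pi_2+12\pi_3-6\pi_4=22/4095>0$. Up to scale, the minimizers therefore have $c_\ell=1$ on a set $H$ of $14$ points and $c_\ell=-1$ elsewhere. That is, $\phi(u)=2|u\cap H|-6$.

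Clearly $\phi^3\in\mathscr P_3$. Let $f$ be its orthogonal projection onto $\mathscr P_2$. This projection commutes with permutations, so $f$ is fixed by the permutations that preserve $H$. Averaging a monomial of degree at most two over these permutations gives a polynomial of degree at most two in $|u\cap H|$. Thus $f$ is a polynomial of degree at most two in $\phi$. A permutation exchanging $H$ and its complement changes the signs of $\phi$ and $\phi^3$, and hence that of $f$. So $f$ is a multiple of $\phi$, and $\phi^3\in\sU\oplus\sW$. Finally, $\phi$ takes seven values, so $\phi^3$ is not a multiple of $\phi$ and $P\phi^3\ne0$.

{\it Condition (c).} Here $q=376740$, $\dim\sW=2898$ and $\tr(J^2)=158004\,q/9576^2$. This gives $\gamma^*=715/798<5/4$.
\end{proof}

\section{Proofs of Theorems \ref{above} and \ref{complement} and Corollary \ref{threshold}}

For Theorem \ref{above}, use Example \ref{ex1}. Choose $k\geqslant5$ with $\mu\leqslant\epsilon/2$. Then choose $n$ so large that $2k^2/n\leqslant\epsilon/2$ and Assumption \ref{ass} holds. Apply Theorem \ref{window}, with $N$ so large that also $1+\bar sN^{-1/3}\leqslant\min(2,1+\epsilon)$. By Lemma \ref{lem1}, the models with $s=s_N$ and $s=\bar s$ have all eigenvalues in $[-\epsilon,1+\epsilon]$. They satisfy (1) and (2), respectively, and their nonzero interactions have magnitude $bk/(dN)$. No node is isolated. Both $\bb$ and $\Theta$ are block diagonal with respect to the connected components, so restricting to one component preserves all these properties.

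Corollary \ref{threshold} follows from Theorem \ref{below} when $\lambda\leqslant1$, and from Theorem \ref{above} with $\epsilon=\min(a,\lambda-1)$ when $\lambda>1$.

For Theorem \ref{complement}, apply Theorem \ref{window}(2) to Example \ref{ex2}. All nonzero interactions equal $-b/(9576N)$, and $\lambda_{\max}(\bb)=b\to1$. Every edge is lost. If the distinct nodes $(u,r)$ and $(v,r')$ are not adjacent, then $J_{uv}=0$; this includes the case $u=v$. For such pairs, $N\Theta_{(u,r),(v,r')}$ converges uniformly to $-\gamma^*P_{uv}$. By Lemma \ref{lem2}, these finitely many limits are nonzero. Hence all such entries are nonzero for large $N$. \qed

\section{Proofs of Theorem \ref{degree} and Corollary \ref{augment}}

\begin{proof}[Proof of Theorem \ref{degree}]
(1) For $x,x'\in\{-1,1\}$ and real $v,v'$,
\[
\tanh(vx+v'x')=\frac{\tanh(v'+v)-\tanh(v'-v)}2\,x+\frac{\tanh(v+v')-\tanh(v-v')}2\,x' .
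\]
Thus $E(X^i\mid X^{-i})$ is linear when $|\mathcal N_i|\leqslant2$, and its coefficient on $X^j$ has the sign of $\beta_{ij}$. Being linear, it coincides with the linear regression of $X^i$ on $X^{-i}$, whose coefficient on $X^j$ is $-\Theta_{ij}/\Theta_{ii}$.

(2) Put $Z^i=X^iX^2$. This leaves all inner products $E(X^iX^j)$ unchanged and makes $Z^2=1$. Projection onto the span of $Z^2$ and $Z^3$ is then conditional expectation given $Z^3$. Let $\bar Z=(Z^5+Z^6)/2$. By the symmetry between nodes $5$ and $6$, the difference $Z^5-Z^6$ is orthogonal to $Z^1,\cdots,Z^4$ and $\bar Z$, so it can be dropped from the regression. Let $\chi=(1+Z^1)/2$, and let $\langle U,V\rangle$ be a fixed positive multiple of $E\{\mathrm{cov}(U,V\mid Z^3)\}$. Then $-\Theta_{14}$ has the sign of
\[
Q=\langle Z^4,\chi\rangle\langle\bar Z,\bar Z\rangle-\langle Z^4,\bar Z\rangle\langle\chi,\bar Z\rangle .
\]

Given $(Z^1,Z^3)$, the variables $Z^4,Z^5,Z^6$ are independent, with means $\tanh h_4$, $\tanh h_5$ and $\tanh h_5$. Here $h_4=\tau(1+Z^3-Z^1)$ and $h_5=\alpha Z^1+\alpha(1+Z^3)/2$. The probability of $(Z^1,Z^3)$ is proportional to $\cosh(h_4)\cosh^2(h_5)$. We have $\cosh(2\alpha)=17$ and $\cosh(3\tau)=r\cosh\tau$. After division by $\cosh\tau$, the weights are as follows.
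\[
\begin{array}{c|cccc}
(Z^3,Z^1)&(-1,1)&(-1,-1)&(1,1)&(1,-1)\\\hline
h_4&-\tau&\tau&\tau&3\tau\\
h_5&\alpha&-\alpha&2\alpha&0\\
\text{weight}&9&9&289&r
\end{array}
\]
We compute $\langle\cdot,\cdot\rangle$ with these unnormalized weights. In the stratum $Z^3=\pm1$, let $w_\pm$ be the total weight times the conditional variance of $\chi$. Let $\delta_\pm$ and $\eta_\pm$ be the changes in the means of $Z^4$ and $\bar Z$ as $\chi$ goes from $0$ to $1$. Then
\[
w_-=\frac92,\quad w_+=\frac{289r}{289+r},\quad
\delta_-=-2\tanh\tau,\quad\delta_+=\frac{\delta_-}r,\quad
\eta_-=\frac{2\sqrt8}3,\quad\eta_+=\frac{6\sqrt8}{17}.
\]
The conditional variance of $\bar Z$ given $(Z^1,Z^3)$ is $\sech^2(h_5)/2$, and its weighted sum is $\nu=(3+r)/2$. With sums over the two strata,
\[
\langle Z^4,\chi\rangle=\sum w\delta,\quad\langle\chi,\bar Z\rangle=\sum w\eta,\quad
\langle Z^4,\bar Z\rangle=\sum w\delta\eta,\quad\langle\bar Z,\bar Z\rangle=\nu+\sum w\eta^2 .
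\]
It follows that
\begin{align*}
Q&=\nu(w_-\delta_-+w_+\delta_+)-w_-w_+(\eta_--\eta_+)(\delta_-\eta_+-\delta_+\eta_-)\\
&=w_-w_+\delta_-\Big\{\frac{3+r}2\Big(\frac1{289}+\frac{11}{9r}\Big)-\frac{128}{51}\Big(\frac6{17}-\frac2{3r}\Big)\Big\}\\
&=\frac{w_-w_+\delta_-}{5202\,r}\,(9r^2-1402r+18241).
\end{align*}
Since $\delta_-<0$, the entry $\Theta_{14}$ has the sign of the quadratic. The quadratic equals $377$ at $r=14$ and $-764$ at $r=15$, and its smaller root is $(701-8\sqrt{5113})/9$. Every $r>1$ corresponds to some $\tau>0$, for which $\beta_{14}=-\tau\neq0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{augment}]
Add to \eqref{six} a seventh node, joined only to node $4$, with $\beta_{47}=v$. The components of $Y$ are centered, binary and linearly independent, so $\{\mathrm{var}(Y)\}^{-1}$ exists and is continuous in $(r,v)$. At $v=0$, the variables $X^7$ and $X^2X^3X^7$ are orthogonal to $X^1,\cdots,X^6$. The $(1,4)$ entry of this inverse is then the entry $\Theta_{14}$ in Theorem \ref{degree}(2), which is positive at $r=14$ and negative at $r=15$. Both signs persist for some $v>0$. For this $v$, the entry vanishes at some $r\in(14,15)$, which gives the ACI statement. The CI statement fails because $\beta_{14}\neq0$ and $Y^{-\{1,4\}}$ generates the same $\sigma$-field as $X^{-\{1,4\}}$.
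\end{proof}

\end{document}
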